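\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{marginnote}
\renewcommand*{\marginfont}{\footnotesize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\E{{\rm E}}
\def\I{{\cal I}}
\def\M{{\cal M}}
\def\bu{{\bf u}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\def\runin#1{\medskip\noindent\textbf{#1.\enspace}}

\title{\bf The Price of Motion Invariance\\ on Moving Textures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of Betti and Gori asks visual features to be informative and to
remain constant along the optical flow. We determine how far these requests are
compatible when a stationary ergodic texture with finite second moments
undergoes a bounded affine motion. The \emph{price} of motion invariance is the
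infimum of the ratio between the motion term and the quadratic information term
of the cognitive action, over time-independent features of the current frame.
We prove that it is the bottom of the spectrum of an explicit quadratic form,
which depends on the texture only through the group of linear maps that
preserve its law, and that finite networks approach it. If this group is
amenable, nearly maximal information can be had with an arbitrarily small motion
term. For white noise and Poisson dots in isotropic area-preserving motion, the
price is exactly half the mean square shear rate, and no depth lowers it. For a
square lattice of dots it is zero as long as the distortion stays below the
golden ratio, and this threshold is sharp. We also compute the price for linear
filters on power-law textures in isotropic motion. Finally, on Gaussian white
noise in a smooth area-preserving flow, we show that no network does better than
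one linear filter with the same receptive field, when both may vary in time.
\end{abstract}

\section{Introduction}
A video tells an observer which pixels of different frames show the same point
of the world. Betti and Gori~\cite{BG} build a theory of unsupervised learning
on this fact. Their features minimize a cognitive action in which one term
rewards information and another penalizes change along the optical flow.
Invariance to translations, rotations, scale and deformations is expected to
follow from this single penalty.

\marginnote{Two terms of the action compete.}
A constant feature makes the penalty vanish and carries no information. It is
therefore natural to ask how much of the penalty must be paid for each unit of
information. The color of a pixel is perfectly invariant, as is noticed
in~\cite{BGM}, but it is not always available. Dot patterns have no informative
point values. The same is true of Gaussian textures with the power spectrum
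measured in natural scenes~\cite{Field,RB}, whose variance diverges at fine
scales. On such textures a feature has to use the context of the pixel, and
motion deforms the context.

Earlier work approaches the question from three sides. Exact invariance is very
restrictive: Lipschitz operators on $L^p$, $p<\infty$, that commute with all
diffeomorphisms are pointwise~\cite{SMBO}, and there are related obstructions
for affine maps~\cite{JMFL}. Approximate invariance has been bounded from above
for particular architectures~\cite{Mallat,BM}, and is pursued in practice by
adapting the shape of the filters to the image~\cite{LG,Lindeberg}. Finally, the
ratio between squared temporal derivative and variance is the objective of slow
feature analysis~\cite{WS}. The closest study in vision is that of Sprekeler and
Wiskott~\cite{SW}, who analyze this objective on transformed templates and
derive quadratic receptive fields for translation, rotation and zoom. As far as
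we know, the optimum over all architectures in the presence of shear has not
been determined.

\marginnote{Only the symmetry of the texture matters.}
In this paper we determine it for stationary ergodic textures with finite second
moments, under bounded affine motion, for features that are fixed in time. A
network can measure how the statistics of a frame have been distorted, and can
undo the distortion. It cannot measure a distortion that preserves the
statistics, and it must pool over those. We prove that nothing does better than
this combination. In particular, a Gaussian field and a pattern of dots with the
same symmetry group have the same price under every such motion.

The tools come from the theory of group actions. The lower bound adapts the
argument by which amenable actions yield representations weakly contained in the
regular one~\cite{Kuhn,AD}. When both the texture and the motion have the
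symmetry of $SL_2(\R)$, it is an instance of a classical property of the group
$SL_2(\R)\ltimes\R^2$~\cite{HT}. The upper bound uses Herz's majorization
idea~\cite{Herz}. The closest mathematical results are those of Pinochet Lobos
and Pittet, who, following Shalom, compare measure-preserving actions with the
regular representation~\cite{PP2} and obtain equality for free groups of
automorphisms of the torus~\cite{PP1}. Here the motion need not preserve the law
of the texture, or even its null sets. We obtain equality with no assumption on
the symmetry group or its orbits, and we reach the optimum with finite networks.

\section{Moving textures and main results}
\label{main}
An image $C$ is an $\R^m$-valued distribution on the plane, and
$\langle C,\psi\rangle$ is its response to a smooth compactly supported filter
$\psi$. These responses generate the $\sigma$-algebra of the space $\Omega$ of
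images. Let $G$ be the group of $2\times2$ real matrices with positive
determinant. We write $(\tau_xC)(z)=C(x+z)$ and $(gC)(z)=C(g^{-1}z)$. For a
function $u$ on $G$ and a matrix $A$ we put
\[
X_Au(g)=\frac{d}{dt}\Big|_{t=0}u(e^{tA}g).
\]
This derivative commutes with right translations. The model has three
ingredients.

\begin{itemize}
\item {\em The texture}\\
A texture is a law $P$ on $\Omega$ that is stationary and ergodic under
translations and is not concentrated on constant images. We assume finite second
moments, in the sense that $\psi\mapsto\langle C,\psi\rangle\in L^2(P)$ is
continuous. Its \emph{symmetry group} is the closed subgroup
\[
H=\{k\in G:\ kC\text{ has law }P\},
\]
with left Haar measure $dk$. For Gaussian white noise and for Poisson dots
$H=SL_2(\R)$.

\item {\em The motion}\\
The point $x$ of the texture is seen at $g_tx+b_t$ at time $t$, where the path
$(g_t,b_t)$ is random and independent of $C$. The gradient of the optical flow
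is $A_t=\dot g_tg_t^{-1}$. All that matters is the law $\pi$ of $(g_t,A_t)$ when
$t$ is drawn according to the temporal weight of the action. By a \emph{motion}
we mean any compactly supported probability measure $\pi(dg,dA)$ on
$G\times\R^{2\times2}$. We denote by $K$ the projection of its support on $G$.

\item {\em The features}\\
A \emph{feature} is a measurable map $f\colon\Omega\to\R^n$ such that
$F_f(g)=f(g\,\cdot)$ is a $C^1$ map from $G$ to $L^2(P;\R^n)$. Its value at the
pixel $x$ of a frame $C_t$ is $f(\tau_xC_t)$. It is a \emph{labelling} if its
values are probability vectors. It is a \emph{network} if
\[
f(C)=\Psi(\langle C,\psi_1\rangle,\dots,\langle C,\psi_l\rangle),
\]
where $\Psi$ is $C^2$ with bounded first and second derivatives. Networks are
features, by the chain rule. They include convolutional nets of any depth with
smooth filters in the first layer, finitely many taps in the others, and
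activations of this regularity.
\end{itemize}

\marginnote{The price of motion invariance.}
Along the trajectory of the point $x$ a feature takes the value
$f(g_t\tau_xC)$. We replace spatial averages with expectations over $C$. The
motion term of~\cite{BG} and its quadratic mutual information, computed frame by
frame, then become
\[
\M(f)=\int\|X_AF_f(g)\|^2\,d\pi,\qquad \I(f)=\int\Var f(gC)\,d\pi,
\]
where the variance is summed over the components. A labelling has
$\I\le1-1/n$, with equality for deterministic and equally frequent symbols. We
define the \emph{price}
\[
\gamma=\inf\{\M(f)/\I(f):\ f\text{ a feature with }\I(f)>0\}.
\]
When the two entropies have equal weights, the cognitive action is
$\frac12(\lambda_M\M-\I)$ plus nonnegative penalties that vanish on the uniform
labelling. Hence, if $\lambda_M\gamma\ge1$, the uniform labelling minimizes the
action among all time-independent features, and nothing is learned.

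As in~\cite{KvD}, we split the gradient of the flow into zoom, rotation and
shear:
\[
A=\delta I+\omega J+\sigma_1E_1+\sigma_2E_2,\quad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\
E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\
E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The \emph{shear rate} is $\sigma=(\sigma_1^2+\sigma_2^2)^{1/2}$. A motion is
\emph{isotropic} if $\pi$ is invariant under $(g,A)\mapsto(RgR^{-1},RAR^{-1})$
for every rotation $R$. The paper answers the following questions.

\begin{enumerate}
\item[$Q1$] {\em Which properties of a texture determine the price?}\\
For $u\in C^1_c(G)$ let $\bu(g)\in L^2(H)$ be the function $k\mapsto u(gk)$.
Taking the infimum over those $u$ for which the denominator is positive, set
\begin{equation}
\gamma_H=\inf_u\frac{\int\|X_A\bu(g)\|^2\,d\pi}{\int\|\bu(g)\|^2\,d\pi}.
\label{gammaH}
\end{equation}

\begin{theorem}\label{formula}
For every texture and every motion, $\gamma=\gamma_H$. The infimum that defines
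$\gamma$ is unchanged if it is restricted to network labellings with any given
number $n\ge2$ of symbols.
\end{theorem}

\item[$Q2$] {\em When can information and invariance be optimized together?}

\begin{theorem}\label{free}
Suppose that, for some compact neighborhood $K'$ of $K$, the set
$H\cap K'^{-1}K'$ lies in an amenable open subgroup of $H$. Then for all $n\ge2$
and $\epsilon>0$ there is a network labelling with $\I\ge1-1/n-\epsilon$ and
$\M\le\epsilon$.

The hypothesis holds for every motion if $H$ is amenable. If
$H\not\supseteq SL_2(\R)$, it holds whenever $K$ lies in a sufficiently small
neighborhood of the identity, which depends on $H$.
\end{theorem}

\item[$Q3$] {\em Is there a motion that no architecture can compensate?}

\begin{theorem}\label{shear}
Let the motion be isotropic. For every texture,
$\gamma\le\frac12\int\sigma^2d\pi$. Equality holds if $H\supseteq SL_2(\R)$ and
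the conditional mean of $\sigma^2$ given $\det g$ is constant. The latter
condition holds for all area-preserving motions.
\end{theorem}

\item[$Q4$] {\em Can the price appear only at large distortions?}\\
Let $q(g)\ge1$ be the ratio of the singular values of $g$, and let
$q_*=(1+\sqrt5)/2$. The \emph{square lattice} is the texture made of point masses
at $\Z^2+x_0$, where $x_0$ is uniform in the unit square. The masses are i.i.d.,
independent of $x_0$, square integrable and not almost surely zero.

\begin{theorem}\label{golden}
For the square lattice, the conclusion of Theorem~\ref{free} holds for every
motion with $q(g)<q_*$ on $K$. For every $q_0>q_*$, the price is positive under
the uniform measure on
\[
\{g\in SL_2(\R):q(g)\le q_0\}\times\{A:{\rm tr}\,A=0,\ |A|\le1\}.
\]
\end{theorem}

\item[$Q5$] {\em What does a single linear layer pay?}\\
For a unit vector $e$ let $\ell=\log|g^{-T}e|$ and $\dot\ell=X_A\ell$. Let $de$
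be the uniform law on the circle.

\begin{theorem}\label{linear}
Let $m=1$ and $\Var\langle C,\psi\rangle=\int|\hat\psi(\eta)|^2|\eta|^{-s}d\eta$
with $s<2$, and let the motion be isotropic. The infimum of $\M/\I$ over the
features $f(C)={\rm const}+\langle C,\psi\rangle$ is
\begin{equation}
\frac{(2-s)^2}{4}\cdot
\frac{\iint\dot\ell^2\exp(-(2-s)\ell)\,de\,d\pi}{\iint\exp(-(2-s)\ell)\,de\,d\pi}.
\label{linprice}
\end{equation}
If $s\ne0$, the conclusion of Theorem~\ref{free} holds for nonlinear networks.
\end{theorem}

\item[$Q6$] {\em Does the obstruction survive general flows, small receptive
fields and filters that vary in time?}\\
For this question only, we leave the affine model. Let $C$ be scalar Gaussian
white noise. Let $\Phi_t$ be the flow of a smooth divergence-free field $v$ with
bounded derivatives, and let $C_t=C\circ\Phi_t^{-1}$. Choose $\Lambda$ such that
\[
|v(x+z,t)-v(x,t)-\nabla v(x,t)z|\le\Lambda|z|^2.
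\]
Let $f_t$ be a network whose filters are smooth in $(z,t)$ and supported in
$|z|\le\rho$. The function $\Psi$ may depend on $t$, with bounded first and
second derivatives in all variables. Put $F(x,t)=f_t(\tau_xC_t)$ and
$D_t=\partial_t+v\cdot\nabla$.

\begin{theorem}\label{flows}
In this setting there is a Lipschitz filter $\varphi(z,t)$, supported in
$|z|\le\rho$, whose linear response has the same variance as $F$ and no larger
mean square increments along any trajectory.

Moreover, the following holds for almost every $t$. Let $\mu$ be a probability
measure on the retina under which the components $(\sigma_1,\sigma_2,\omega)$ of
$\nabla v(x,t)$ have covariance matrix at least ${\rm diag}(\kappa,\kappa,0)$,
with $\kappa\ge0$. Then
\begin{equation}
\int\E|D_tF(x,t)|^2\,\mu(dx)\ \ge\ (\sqrt\kappa-\Lambda\rho)_+^2\,\Var F(0,t).
\label{attention}
\end{equation}
\end{theorem}
\end{enumerate}

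We use two standard facts about a locally compact group $L$ and its left regular
representation $\lambda(k)\beta=\beta(k^{-1}\,\cdot)$.
\begin{itemize}
\item \emph{Reiter's condition}~\cite[Appendix G]{BHV}. The group $L$ is amenable
if and only if, for every compact $Q\subset L$ and every $\epsilon>0$, there is a
real $\beta\in C_c(L)$ with $\|\beta\|_2=1$ and
$\|\lambda(k)\beta-\beta\|_2\le\epsilon$ for $k\in Q$. Compact groups and
solvable groups are amenable, while $SL_2(\Z)$ is not.
\item \emph{Bruhat functions}~\cite[Chapter 8]{RS}. There is a continuous
$\chi\ge0$ on $G$ such that $\int_H\chi(gk)\,dk=1$ for all $g$, and such that
$\supp\chi\cap QH$ is compact for every compact $Q\subset G$.
\end{itemize}

\section{A constraint on all visual features}
\label{lower}
We prove that $\gamma\ge\gamma_H$ by turning an arbitrary feature into a test
function for~(\ref{gammaH}). We split the feature map into plane waves. The
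direction of a wave determines a frame of the retina up to a triangular matrix,
and the triangular group is amenable, so the remaining ambiguity can be averaged
out at little cost. Below, $dy$ is the Haar measure of the unimodular group $G$.

\runin{Folding onto the symmetry group}
The first step produces test functions from fields on $G\times G$.

\begin{lemma}\label{fold}
Let ${\cal K}$ be a Hilbert space and let $g\mapsto W(g)=W(g,\cdot)$ be a $C^1$
map from $G$ to $L^2(G;{\cal K})$. Suppose that $W(g,y)=0$ unless $gy$ lies in a
fixed compact set $Q$, and that $\|W(gk,y)\|=\|W(g,ky)\|$ for $k\in H$. Then
\[
\gamma_H\int\|W(g)\|^2d\pi\le\int\|X_AW(g)\|^2d\pi.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a Bruhat function, and define $u\ge0$ by
$u(g)^2=\int\chi(y^{-1})\|W(g,y)\|^2dy$. The function $u^2$ is $C^1$, because
locally in $g$ only a compact set of $y$ contributes. The substitution
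$y\to k^{-1}y$ gives
\begin{equation}
u(gk)^2=\int_G\chi(y^{-1}k)\,\|W(g,y)\|^2dy .
\label{folded}
\end{equation}
Integrating over $k\in H$ we get $\|\bu(g)\|=\|W(g)\|$.

The function $u_\epsilon=\sqrt{u^2+\epsilon^2}-\epsilon$ is $C^1$, and it
increases to $u$ as $\epsilon\downarrow0$. Differentiating~(\ref{folded}) and
using the Cauchy--Schwarz inequality,
\[
|X_Au_\epsilon(gk)|^2\le\int_G\chi(y^{-1}k)\,\|X_AW(g,y)\|^2dy .
\]
Hence $\|X_A\bu_\epsilon(g)\|\le\|X_AW(g)\|$.

Let $K'$ be a compact neighborhood of $K$. Since $u$ vanishes outside
$Q\supp\chi$, its restriction to $K'H$ vanishes outside the compact set
$Q(\supp\chi\cap Q^{-1}K'H)$. We can therefore cut $u_\epsilon$ off to an element
of $C^1_c(G)$ without changing it on $K'H$. Insert this function
in~(\ref{gammaH}) and let $\epsilon\downarrow0$.
\end{proof}

\runin{A frame for every direction}
\marginnote{A wave vector fixes the frame up to an amenable group.}
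A linear map $a$ sends the wave vector $\xi$ to $a^{-T}\xi$. For a function
$w(\xi,y)$ put
$\dot w_A(\xi,y)=\frac d{dt}\big|_{t=0}w(e^{-tA^T}\xi,e^{tA}y)$.

\begin{lemma}\label{frame}
For every $\epsilon>0$ there is a smooth real function $w$ on
$(\R^2\setminus\{0\})\times G$, which depends on $\xi$ only through $\xi/|\xi|$
and vanishes for $y$ outside a compact set, such that for all $\xi$ and $A$
\[
\int_Gw(\xi,y)^2dy=1,\qquad\int_G\dot w_A(\xi,y)^2dy\le\epsilon^2|A|^2 .
\]
\end{lemma}

\begin{proof}
Let $B$ be the solvable group of upper triangular matrices with positive
diagonal, with left Haar measure $db$. Fix a probability density
$p\in C_c^\infty(B)$. Let $\beta_1$ satisfy Reiter's condition on $\supp p$ with
tolerance $\epsilon'<1/2$, and put $\beta_0=\int p(b)\lambda(b)\beta_1\,db$. Then
$\beta_0\in C_c^\infty(B)$ and $\|\beta_0\|\ge1-\epsilon'$. For upper triangular
$Y$ we have $\int X_Yp\,db=0$, so
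\[
X_Y\beta_0=\int_BX_Yp(b)\,(\lambda(b)\beta_1-\beta_1)\,db
\]
has norm $O(\epsilon'|Y|)$. Every $y\in G$ is uniquely $bR$ with $b\in B$ and $R$
a rotation, and $dy=db\,dR$. Thus $\beta(bR)=\beta_0(b)/\|\beta_0\|$ is a unit
vector of $L^2(G)$ with $\|X_Y\beta\|=O(\epsilon'|Y|)$.

Let $R_\xi$ be the rotation that takes $e_2=(0,1)$ to $\xi/|\xi|$, and set
$w(\xi,y)=\beta(R_\xi^{-1}y)$. Then
\[
w(a^{-T}\xi,ay)=\beta\bigl(b(a,\xi)R_\xi^{-1}y\bigr),\qquad
b(a,\xi)=R_{a^{-T}\xi}^{-1}\,a\,R_\xi .
\]
The vector $b(a,\xi)^{-T}e_2$ is a positive multiple of $e_2$, so
$b(a,\xi)\in B$. Hence $\dot w_A(\xi,y)=(X_Y\beta)(R_\xi^{-1}y)$, where
$Y=\frac d{dt}\big|_{t=0}b(e^{tA},\xi)$ is upper triangular and $|Y|=O(|A|)$
uniformly in $\xi$. It remains to take $\epsilon'$ small.
\end{proof}

\runin{Plane waves of a feature map}
Let ${\cal K}$ be the space of mean zero functions in $L^2(P;{\bf C}^n)$. The
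translations $T_x\phi=\phi\circ\tau_x$ form a strongly continuous unitary group
on ${\cal K}$, so $T_x=\int e^{i\eta\cdot x}\,\Pi(d\eta)$ for a projection-valued
measure $\Pi$. Ergodicity gives $\Pi(\{0\})=0$. For a bounded Borel function $a$
write $a(D)=\int a\,d\Pi$. The group $H$ acts unitarily on ${\cal K}$ by
$S_k\phi=\phi(k^{-1}\,\cdot)$. Since $S_kT_xS_k^{-1}=T_{kx}$, we have
\begin{equation}
S_k\,a(D)\,S_k^{-1}=a(k^TD).
\label{cov}
\end{equation}

Let $f$ be a feature and let $U(g)=F_f(g)-\E F_f(g)\in{\cal K}$. Then
$U(gk)=S_k^{-1}U(g)$ for $k\in H$, and
\[
\I(f)=\int\|U(g)\|^2d\pi,\qquad\M(f)\ge\int\|X_AU(g)\|^2d\pi .
\]
With $w$ from Lemma~\ref{frame}, define
\[
W(g,y)=w(g^{-T}D,gy)\,U(g).
\]
Since $w$ is smooth and compactly supported on the product of the circle and $G$,
the map $W$ is $C^1$ and has the support required in Lemma~\ref{fold}.
By~(\ref{cov}), $S_kW(gk,y)=W(g,ky)$, which gives the other hypothesis.

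For $\phi\in{\cal K}$ we have
$\|a(D)\phi\|^2=\int|a|^2\,d\langle\Pi\phi,\phi\rangle$. Fubini's theorem and
Lemma~\ref{frame} therefore give $\|W(g)\|=\|U(g)\|$. Applied to the two terms of
\[
X_AW(g,y)=w(g^{-T}D,gy)\,X_AU(g)+\dot w_A(g^{-T}D,gy)\,U(g),
\]
they also give $\|X_AW(g)\|\le\|X_AU(g)\|+\epsilon|A|\,\|U(g)\|$. By
Lemma~\ref{fold},
\[
\sqrt{\gamma_H\I(f)}\le\sqrt{\M(f)}+\epsilon\sqrt{\I(f)}\,\max_{\supp\pi}|A| .
\]
Letting $\epsilon\to0$ proves $\gamma\ge\gamma_H$.

\section{Neural realization of the price}
\label{upper}
We now turn a test function $u$ into a network. The construction estimates the
distortion from the statistics of the frame, as in shape from
texture~\cite{LG,CM}, and pools over part of an orbit, as in~\cite{PA}. It uses
two lemmas that are proved in the appendices.

\begin{lemma}\label{null}
Every orbit $HC_0\subset\Omega$ has $P$-measure zero.
\end{lemma}

\begin{lemma}\label{dense}
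For every labelling $f$ there are network labellings $f_j$ such that
$\I(f_j)\to\I(f)$ and $\M(f_j)\to\M(f)$.
\end{lemma}

Fix a sequence $(\psi_j)$ of filters such that every filter is a limit of filters
in the sequence. The responses $\langle C,\psi_j\rangle$ identify $\Omega$ with a
subset of a countable product of compactified real lines. This gives $\Omega$ a
totally bounded metric whose Borel sets are the measurable sets. The map
$(g,C)\mapsto gC$ is continuous in $g$ and measurable in $C$, hence jointly
measurable. The same holds for translations. Orbits are $\sigma$-compact, and so
they are measurable.

\runin{Reading the distortion}
\marginnote{One frame reveals the coset $gH$.}
A feature may be allowed to depend on the distortion, provided that it respects
the ambiguity caused by $H$.

\begin{lemma}\label{read}
Let $V\colon G\times\Omega\to\R^n$ be measurable, with $V(gk,C)=V(g,kC)$ for all
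$k\in H$. There is a measurable $f$, with values in the range of $V$, such that
for every $g$ we have $f(gC)=V(g,C)$ almost surely.
\end{lemma}

\begin{proof}
Put $\phi(C)=(\exp i\langle C,\psi_j\rangle)_j$. The vector $\E\phi(gC)$
determines the law of $gC$, so $\iota(gH)=\E\phi(gC)$ is a continuous injection
of $G/H$. Since $G/H$ is $\sigma$-compact, $\iota$ has a Borel image and a Borel
inverse.

The law of $gC$ is stationary and ergodic. By Wiener's pointwise ergodic theorem,
the average of $\phi(\tau_xgC)$ over $|x|\le r$ converges almost surely to
$\iota(gH)$. Composing this limit with $\iota^{-1}$ and with a Borel section of
$G\to G/H$, we obtain a measurable $\hat g\colon\Omega\to G$ such that, for every
$g$, $\hat g(gC)\in gH$ almost surely. We set $\hat g=I$ where the construction
is undefined.

Let $f(C)=V(\hat g(C),\hat g(C)^{-1}C)$. If $\hat g(gC)=gk$, then
$f(gC)=V(gk,k^{-1}C)=V(g,C)$.
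\end{proof}

\runin{Pooling over the symmetries}
For $r=1,2,\dots$ choose a measurable partition $\Omega_1,\dots,\Omega_N$ of
$\Omega$, with $N=N(r)$, into sets of diameter at most $1/r$. Given
$u\in C^1_c(G)$, put
\[
V_j(g,C)=\Bigl(\frac1{rN}+\int_Hu(gk)^2\,{\bf 1}_{\Omega_j}(k^{-1}C)\,dk\Bigr)^{1/2},
\qquad j=1,\dots,N.
\]
Left invariance of $dk$ gives $V(gk,C)=V(g,kC)$. The function $V$ is bounded and
$C^1$ in $g$, with derivatives that are locally bounded uniformly in $C$. Hence
Lemma~\ref{read} yields a bounded feature $f^r\colon\Omega\to\R^N$. Let $C'$ be
an independent copy of $C$. We claim that, for every $g$ and $A$,
\begin{align}
|f^r(gC)|^2&=\|\bu(g)\|^2+1/r\quad\text{almost surely},\label{p1}\\
\|X_AF_{f^r}(g)\|&\le\|X_A\bu(g)\|,\label{p2}\\
f^r(gC)\cdot f^r(gC')&\to0\quad\text{almost surely as }r\to\infty.\label{p3}
\end{align}

The first relation follows by summing $V_j^2$. For the second, the
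Cauchy--Schwarz inequality gives
$|X_AV_j|^2\le\int_H|X_Au(gk)|^2{\bf 1}_{\Omega_j}(k^{-1}C)\,dk$, and we sum over
$j$. For the third, Lemma~\ref{null} shows that $C$ and $C'$ almost surely lie in
different orbits. The compact set $\{k^{-1}C:k\in H,\ gk\in\supp u\}$ is then at
positive distance from the corresponding set for $C'$. For large $r$ no cell
meets both sets. Thus $V(g,C)$ and $V(g,C')$ are within $r^{-1/2}$ of two bounded
vectors with disjoint supports, which proves~(\ref{p3}).

\runin{Addressing $Q1$: proof of Theorem~\ref{formula}}
We have $\Var f^r(gC)=\E|f^r(gC)|^2-\E[f^r(gC)\cdot f^r(gC')]$.
By~(\ref{p1})--(\ref{p3}) and bounded convergence,
\[
\I(f^r)\to\int\|\bu(g)\|^2d\pi,\qquad\M(f^r)\le\int\|X_A\bu(g)\|^2d\pi .
\]
Given $\epsilon>0$, we can therefore choose $u$ and $r$ with
$\M(f^r)<(\gamma_H+\epsilon)\I(f^r)$. Both sides are sums over the components, so
some component $f^r_j$ satisfies the same inequality. For small $c>0$,
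\[
\Bigl(\frac1n+cf_j^r,\ \frac1n-cf_j^r,\ \frac1n,\dots,\frac1n\Bigr)
\]
is a labelling with the same ratio as $f_j^r$. Lemma~\ref{dense} replaces it with
a network labelling whose ratio is still below $\gamma_H+\epsilon$. Together with
Section~\ref{lower}, this proves the theorem.\qed

\section{Symmetry and shear}

\runin{Addressing $Q2$: proof of Theorem~\ref{free}}
\marginnote{Amenable symmetries cost nothing.}
We first construct a test function of nearly unit norm and small derivative. Take
a smooth $\chi_0\ge0$ that is supported in $K'$ and positive on $K$. The function
$\bar\chi(g)=\int_H\chi_0(gk)\,dk$ is smooth, right $H$-invariant and positive on
$K$. Multiply $\chi_0$ by a smooth nonnegative function of $\bar\chi$ that equals
$1/\bar\chi$ wherever $\bar\chi\ge\frac12\min_K\bar\chi$. The result is a smooth
$\chi_1\ge0$, supported in $K'$, with $\int_H\chi_1(gk)\,dk=1$ for $g$ near $K$.

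Let $\beta$ satisfy Reiter's condition in the amenable open subgroup, on the set
$H\cap K'^{-1}K'$ and with tolerance $\epsilon'$. Extend it by zero to $H$. Put
$u(g)=\int_H\chi_1(gk)\beta(k^{-1})\,dk$, so that $u\in C_c^\infty(G)$ and
$\bu(g)=\int_H\chi_1(gk)\lambda(k)\beta\,dk$. For $g$ near $K$,
\[
\bu(g)-\beta=\int_H\chi_1(gk)\,(\lambda(k)\beta-\beta)\,dk .
\]
Only $k\in H\cap K'^{-1}K'$ contribute. On $\supp\pi$ we thus have
$1-\epsilon'\le\|\bu(g)\|\le1$ and $\|X_A\bu(g)\|\le c\epsilon'$, where $c$ does
not depend on $\epsilon'$.

Let $\zeta_0$ be a standard Gaussian variable. By smoothing the indicators of $n$
intervals of equal Gaussian measure we obtain a smooth map $\Psi$ from $\R$ to
probability vectors, with bounded derivative, such that
$\Var\Psi(\zeta_0)>1-1/n-\epsilon/4$. Let $\zeta$ be a standard Gaussian vector
in $\R^N$, and consider the labelling $f_\zeta=\Psi(\zeta\cdot f^r)$.
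By~(\ref{p2}),
\[
\E_\zeta\M(f_\zeta)\le\|\Psi'\|_\infty^2\,(c\epsilon')^2 .
\]
Next, $\Var f_\zeta(gC)=\frac12\E|f_\zeta(gC)-f_\zeta(gC')|^2$. Given $C$ and
$C'$, the pair $(\zeta\cdot f^r(gC),\zeta\cdot f^r(gC'))$ is Gaussian.
By~(\ref{p1}) and~(\ref{p3}), its covariance tends to $\|\bu(g)\|^2I$. Therefore
\[
\lim_{r\to\infty}\E_\zeta\I(f_\zeta)=\int\Var\Psi(\|\bu(g)\|\zeta_0)\,d\pi .
\]
For $\epsilon'$ small and $r$ large, the mean of
$\M(f_\zeta)+(1-1/n-\I(f_\zeta))$ is less than $\epsilon$. Both summands are
nonnegative, so for some $\zeta$ both are less than $\epsilon$. We conclude by
Lemma~\ref{dense}.

Finally, by the Levi decomposition, a subalgebra of $\mathfrak{gl}_2(\R)$ is
solvable unless it contains $\mathfrak{sl}_2(\R)$. If $H\not\supseteq SL_2(\R)$,
its identity component is thus an amenable open subgroup. It contains
$H\cap K'^{-1}K'$ when $K'$ is a small neighborhood of the identity.\qed

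\runin{Addressing $Q3$: proof of Theorem~\ref{shear}}
Write $X_i=X_{E_i}$. Conjugation by a rotation fixes $\delta$ and $\omega$, and
turns $(\sigma_1,\sigma_2)$ by twice its angle. Hence
\begin{equation}
\int_{SO(2)}|X_{RAR^{-1}}u|^2dR
=|\delta X_Iu+\omega X_Ju|^2+\frac{\sigma^2}2\bigl(|X_1u|^2+|X_2u|^2\bigr).
\label{average}
\end{equation}

\marginnote{The constant comes from the hyperbolic plane.}
We need the classical inequality
\begin{equation}
\|X_1u\|^2+\|X_2u\|^2\ge\|u\|^2,\qquad u\in C^1_c(SL_2(\R)).
\label{hyper}
\end{equation}
To check it, let $\theta(k)$ be the angle of the first column of $k$. Then
$X_1\theta=-\sin2\theta$ and $X_2\theta=\cos2\theta$, so
$X_1\cos2\theta+X_2\sin2\theta=2$. Multiplying by $u^2$ and integrating by parts,
\[
\int u^2=-\int u\,(\cos2\theta\,X_1u+\sin2\theta\,X_2u),
\]
and the Cauchy--Schwarz inequality gives~(\ref{hyper}). The constant is sharp
among functions with $u(Rk)=u(k)$. Indeed, these are functions on the hyperbolic
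plane of curvature $-1$, where $|X_1u|^2+|X_2u|^2=4|\nabla u|^2$ and the spectrum
of the Laplacian begins at $1/4$~\cite{Chavel}.

For the upper bound, write the elements of $G$ as $rk$ with $r>0$ and
$k\in SL_2(\R)$. Take a unit vector $\beta(rk)=\beta_1(\log r)\beta_2(k)$ in
$C_c^\infty(G)$, with $\beta_1$ slowly varying and $\beta_2$ a rotation invariant
function that is nearly optimal in~(\ref{hyper}). Then $X_J\beta=0$, and
$\|X_I\beta\|$ is as small as we wish. Lemma~\ref{fold} with $W(g,y)=\beta(gy)$
gives $\gamma_H\le\int\|X_A\beta\|^2d\pi$. By isotropy and~(\ref{average}), the
right side can be made arbitrarily close to $\frac12\int\sigma^2d\pi$.

Now let $H\supseteq SL_2(\R)$. Then $H$ is the direct product of $SL_2(\R)$ and a
closed group of dilations. The norms $\|\bu(g)\|$ and $\|X_A\bu(g)\|$ depend on
$g$ only through $\det g$. We use isotropy and~(\ref{average}), and we
apply~(\ref{hyper}) on each coset of $SL_2(\R)$, to get
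\[
\int\|X_A\bu(g)\|^2d\pi\ge\frac12\int\sigma^2\|\bu(g)\|^2d\pi
=\frac12\int\sigma^2d\pi\cdot\int\|\bu(g)\|^2d\pi .
\]
The last step is the assumption on the conditional mean of $\sigma^2$.
Theorem~\ref{formula} completes the proof.\qed

\medskip
Theorems~\ref{free} and~\ref{shear} give a dichotomy. Under an isotropic
area-preserving motion that stays sufficiently close to the identity, the price
of a given texture is either $0$ or $\frac12\int\sigma^2d\pi$.

\runin{Addressing $Q4$: proof of Theorem~\ref{golden}}
The square lattice is invariant in law under $SL_2(\Z)$. The differences of the
points in its support almost surely generate $\Z^2$, so $H=SL_2(\Z)$. For
$k\in H$ we have $q(k)+1/q(k)=\sum_{ij}k_{ij}^2$, which is an integer, while
$q_*^2+q_*^{-2}=3$. Thus $q(k)<q_*^2$ holds only for the four rotations in $H$.

If $q<q_*$ on $K$, choose $K'$ with the same property. Since
$q(g^{-1}g')\le q(g)q(g')$, the set $H\cap K'^{-1}K'$ lies in that finite group,
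and Theorem~\ref{free} applies.

\marginnote{Two different distortions produce the same lattice.}
Now let $\pi$ be the uniform measure of the statement, that is, the normalized
product of Haar and Lebesgue measure. Fix $u$, and write ${\cal E}$ for the
numerator of~(\ref{gammaH}). In what follows $c$ denotes constants that do not
depend on $u$. The set $K=\{q\le q_0\}$ is a compact connected domain of
$SL_2(\R)$ with smooth boundary, and ${\cal E}$ is comparable to the Dirichlet
integral of $\bu$ on it. Let $\bar\bu\in\ell^2(H)$ be the mean of $\bu$ on $K$.
The Poincar\'e inequality, applied to each coordinate, gives
\begin{equation}
\int_K\|\bu(g)-\bar\bu\|^2dg\le c\,{\cal E}.
\label{poincare}
\end{equation}

Let $k$ be either of the generators
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ of $H$, so that
$q(k)=q_*^2$. If $k=SR$ is its polar decomposition and $g=S^{-1/2}$, then
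$q(g)=q(gk)=q_*<q_0$. Hence $\{g\in K:gk\in K\}$ has positive measure. Since
$\bu(gk)=\lambda(k)^{-1}\bu(g)$, we have
\[
\|\lambda(k)^{-1}\bar\bu-\bar\bu\|\le\|\bar\bu-\bu(g)\|+\|\bu(gk)-\bar\bu\| .
\]
Squaring, integrating over that set and using~(\ref{poincare}), we get
$\|\lambda(k)\bar\bu-\bar\bu\|^2\le c\,{\cal E}$ for both generators. As $H$ is
not amenable, the failure of Reiter's condition gives
$\|\bar\bu\|^2\le c\,{\cal E}$. With~(\ref{poincare}), this bounds the
denominator of~(\ref{gammaH}) by $c\,{\cal E}$. Thus $\gamma=\gamma_H>0$.\qed

\section{Linear filters and receptive fields}

\runin{Addressing $Q5$: proof of Theorem~\ref{linear}}
We have $\langle gC,\psi\rangle=\langle C,\det g\;\psi\circ g\rangle$, and the
filter on the right has Fourier transform $\hat\psi(g^{-T}\eta)$. The mean
response does not depend on $g$. Hence
\[
\I=\iint|\hat\psi(g^{-T}\eta)|^2|\eta|^{-s}d\eta\,d\pi,\qquad
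\M=\iint|X_A[\hat\psi(g^{-T}\eta)]|^2|\eta|^{-s}d\eta\,d\pi .
\]
By isotropy, neither quantity changes if $\hat\psi$ is replaced with
$\hat\psi\circ R$, so we may average over rotations $R$.

Let $\alpha(r)$ be the root mean square of $|\hat\psi|$ on the circle of radius
$\exp r$. Write $\eta=\exp(r)\,e$ and $b=2-s>0$. The average of
$|\hat\psi(Rg^{-T}\eta)|^2$ is $\alpha(r+\ell)^2$. The derivative of a norm is
bounded by the norm of the derivative, so the average of
$|X_A[\hat\psi(Rg^{-T}\eta)]|^2$ is at least $\dot\ell^2\alpha'(r+\ell)^2$ for
almost every $r$. Equality holds when $\hat\psi$ is radial and nonnegative. After
the shift $r\to r-\ell$,
\[
\frac\M\I\ \ge\
\frac{\iint\dot\ell^2\exp(-b\ell)\,de\,d\pi}{\iint\exp(-b\ell)\,de\,d\pi}\cdot
\frac{\int\alpha'(r)^2\exp(br)\,dr}{\int\alpha(r)^2\exp(br)\,dr}.
\]

The last quotient is at least $b^2/4$. This is Hardy's inequality, which follows
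from $b\int\alpha^2\exp(br)=-2\int\alpha\alpha'\exp(br)$. For
$\alpha(r)=\exp(-br/2)\,p(r/L)$, with a smooth bump $p\ge0$, the quotient is
$b^2/4+O(L^{-2})$. The corresponding radial filter is a Schwartz function, and
both $\I$ and $\M$ are continuous in the Schwartz topology, so it can be replaced
with a compactly supported one. This proves~(\ref{linprice}).

Finally, the spectrum of $kC$ is $\det k\,|k^T\eta|^{-s}$. If $s\ne0$, it equals
$|\eta|^{-s}$ only when $k$ is a rotation. Hence $H$ is compact, and
Theorem~\ref{free} applies.\qed

\medskip
\marginnote{Natural spectra are cheap for linear filters.}
When $g$ stays close to the identity, the fraction in~(\ref{linprice}) is close
to $\int(\delta^2+\sigma^2/2)\,d\pi$. On white noise a linear filter therefore
pays for both zoom and shear, whereas the price in Theorem~\ref{shear} contains
only the shear. For the exponent $2-s\approx0.19$ measured in~\cite{RB}, the
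factor $(2-s)^2/4$ is below $0.01$.

\runin{Addressing $Q6$: proof of Theorem~\ref{flows}}
We use the square root of the one-particle density, as in the
Hoffmann-Ostenhof inequality~\cite{HO}. A square integrable function of white
noise has a chaos expansion $f=\E f+\sum_{j\ge1}I_j(f_j)$, with symmetric kernels
$f_j$ and $\Var f=\sum_jj!\,\|f_j\|^2$~\cite[Chapter 1]{Nualart}. Define
\[
\varphi_f(z)=\Bigl(\sum_{j\ge1}j!\int|f_j(z,z_2,\dots,z_j)|^2dz_2\cdots dz_j\Bigr)^{1/2}.
\]
Then $\|\varphi_f\|^2=\Var f$. The triangle inequality at each $z$ gives
$\|\varphi_f-\varphi_{f'}\|^2\le\E|f-f'|^2$. If $\Theta$ is an area-preserving
diffeomorphism, the function $C\mapsto f(C\circ\Theta^{-1})$ has kernels
$f_j(\Theta z_1,\dots,\Theta z_j)$, so its filter is $\varphi_f\circ\Theta$.

Set $\varphi(z,t)=\varphi_{f_t}(z)$. For a trajectory $x(t)$ put
$\Theta_t=\Phi_t-x(t)$, so that $F(x(t),t)=f_t(C\circ\Theta_t^{-1})$. The three
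properties above give $\|\varphi(\cdot,t)\|^2=\Var F(x,t)$ and
\begin{equation}
\|\varphi(\Theta_{t'}\,\cdot,t')-\varphi(\Theta_t\,\cdot,t)\|^2
\le\E|F(x(t'),t')-F(x(t),t)|^2 .
\label{increments}
\end{equation}
The left side is the mean square increment of the linear response
$\langle\tau_xC_t,\varphi(\cdot,t)\rangle$ along the trajectory.

Let $\mathsf N$ be the operator that multiplies the $j$-th chaos by $j$. The
Malliavin derivative of $f$ at $z$ is $\sum_jjI_{j-1}(f_j(z,\cdot))$, and for a
network it equals $\sum_i\psi_i(z,t)\,\partial_i\Psi$. Consequently
\[
\varphi(z,t)=\Bigl\|\sum_i\psi_i(z,t)\,(1+\mathsf N)^{-1/2}\partial_i\Psi\Bigr\|_{L^2(P)},
\]
where $\partial_i\Psi$ is evaluated at $t$ and at the responses
$\langle C,\psi_j(\cdot,t)\rangle$. These random variables are bounded, and they
are Lipschitz in $t$ as elements of $L^2(P)$ on the bounded time horizon. Hence
$\varphi$ is Lipschitz and vanishes for $|z|>\rho$. This proves the first
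statement.

For almost every $t$, the function $\varphi$ is differentiable at $(z,t)$ for
almost every $z$. Fix such a $t$. Dividing~(\ref{increments}) by $(t'-t)^2$ and
using Fatou's lemma, we find for every $x$
\[
\int\bigl|\partial_t\varphi+(v(x+z,t)-v(x,t))\cdot\nabla\varphi\bigr|^2dz
\le\E|D_tF(x,t)|^2 .
\]
\marginnote{A shared filter cannot follow two shears at once.}
Now fix $z$ and draw $x$ from $\mu$. The root mean square of the expression in
the integral is at least its standard deviation, to which $\partial_t\varphi$
does not contribute. Since
$(E_1z\cdot\nabla\varphi)^2+(E_2z\cdot\nabla\varphi)^2=|z|^2|\nabla\varphi|^2$,
the standard deviation of $\nabla v(x,t)z\cdot\nabla\varphi$ is at least
$\sqrt\kappa\,|z||\nabla\varphi|$. The remainder is bounded by
$\Lambda\rho|z||\nabla\varphi|$. Therefore
\[
\int\E|D_tF|^2d\mu\ge(\sqrt\kappa-\Lambda\rho)_+^2\int|z|^2|\nabla\varphi|^2dz .
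\]
In the plane $\int\varphi^2=-\int\varphi\,z\cdot\nabla\varphi$, so
$\int|z|^2|\nabla\varphi|^2\ge\int\varphi^2=\Var F(0,t)$. This
proves~(\ref{attention}).\qed

\section{Discussion}
On stationary ergodic textures in bounded affine motion, the conflict between
information and motion invariance is governed by the symmetry group of the
texture. The invariances that motion is meant to supply are not equally
expensive. Rotation and zoom do not appear in the price of Theorem~\ref{shear},
while shear does. Some consequences and limits of the analysis deserve mention.

\begin{itemize}
\item {\em Blurring}\\
A network applied to a frame blurred with a compactly supported kernel is again a
network. Such blurring cannot lower the price, whatever its benefit for the
dynamics of learning in~\cite{BG}. For the same reason, the lower bounds apply to
random-dot displays in which the dots are drawn with a fixed shape.

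\item {\em Focus of attention}\\
It is argued in~\cite{BGM} that shared filters need a focus of attention when a
frame contains several deformations. Inequality~(\ref{attention}) makes this
quantitative for white noise. Shrinking the receptive field only brings the bound
closer to $\kappa\Var F$. Concentrating $\mu$ on a region of uniform deformation
makes $\kappa$ vanish.

\item {\em Size of the networks}\\
The price is an infimum over networks of unbounded size and receptive field, and
it ignores the parsimony terms. We give no rate in Theorems~\ref{formula}
and~\ref{free}, and we do not claim that a learning rule finds these networks. A
rate would presumably require quantitative mixing of the texture.

\item {\em Memory}\\
All our features are computed from the current frame, as in~\cite{BG}. An agent
that stores a label for each pixel can carry it along the flow with a null motion
term. On random dots under the isotropic shear of Theorem~\ref{shear}, such a
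memory achieves what no depth can.
\end{itemize}

\newpage
\begin{appendices}
\section{Orbits are negligible}
We prove Lemma~\ref{null}. Suppose that an orbit $O$ has $P(O)>0$. Since $P$ is
not concentrated on constant images, there are a filter $\psi$ and an index $i$
with $P(\langle\partial_iC,\psi\rangle\ne0)>0$. By the pointwise ergodic theorem
we can choose $C_0\in O$ such that both sets
\[
Z_1=\{x:\tau_xC_0\in O\},\qquad
Z_2=\{x:\langle\partial_i\tau_xC_0,\psi\rangle\ne0\}
\]
have positive density in the plane.

Let $\Gamma$ be the group of invertible affine maps $a$ with $C_0\circ a=C_0$. It
is closed, hence a second countable Lie group. If $x\in Z_1$, then
$\tau_xC_0=kC_0$ for some $k\in H$, so $z\mapsto x+kz$ belongs to $\Gamma$. The
image of the map $a\mapsto a(0)$ on $\Gamma$ thus contains $Z_1$. This map has
constant rank, and by Sard's theorem the rank is two.

The Lie algebra of $\Gamma$ therefore contains affine vector fields $Y_1,Y_2$
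that are independent at the origin, and $Y_1\cdot\nabla C_0=Y_2\cdot\nabla C_0=0$.
Their determinant $\Delta$ is a nonzero polynomial of degree at most two.
Cramer's rule gives $\Delta\,\partial_iC_0=0$, so $\partial_iC_0$ is supported in
$\{\Delta=0\}$. Hence $Z_2$ lies within bounded distance of a conic, possibly
degenerate, and has density zero. This is a contradiction.\qed

\section{Approximation by networks}
We prove Lemma~\ref{dense}. It suffices to approximate $F_f$ in the $C^1$ norm on
a compact neighborhood $K'$ of $K$. For a probability density
$p\in C_c^\infty(G)$ and a labelling $f$, let $f_p(C)=\int p(a)f(aC)\,da$. This is
a labelling, and
\begin{equation}
F_{f_p}(g)=\int p(a)F_f(ag)\,da=\int p(ag^{-1})F_f(a)\,da .
\label{smooth}
\end{equation}
By the first expression, $F_{f_p}\to F_f$ in $C^1(K')$ as $p$ concentrates at the
identity. Fix such a $p$.

Let $\nu$ be the finite measure on $\Omega$ obtained by integrating the law of
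$aC$ over $a\in(\supp p)K'$. By the second expression in~(\ref{smooth}), for every
labelling $f'$,
\[
\|F_{f_p}-F_{f'_p}\|_{C^1(K')}\le c\,\|f-f'\|_{L^2(\nu)},
\]
where $c$ depends only on $p$ and $K'$. The right side can be made arbitrarily
small with a network labelling $f'$. Indeed, by martingale convergence $f$ is
close to a Borel function of finitely many responses $\langle C,\psi_j\rangle$.
We approximate that function by a continuous one, project it onto the simplex,
and convolve it with a narrow Gaussian.

Finally, $a\mapsto F_{f'}(a\,\cdot)$ is continuous into $C^1(K')$. Hence
$F_{f'_p}$ is a limit of Riemann sums, which correspond to convex combinations
$\sum_jc_jf'(a_j\,\cdot)$. Each of these is a network labelling.\qed
\end{appendices}

\end{document}
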